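# Trimmed degrees of freedom and the optimal tuning of sharpened and other linear smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality theory of unbiased risk estimation, including its application to data sharpening, assumes that the smoother matrices have bounded singular values. Sharpened smoothers can violate this assumption, and we show that the unbiased criterion can then fail. We prove that the assumption is unnecessary once the trace in the criterion is replaced by a *trimmed* trace. Let the errors be independent and sub-Gaussian with known common variance $\sigma^2$, and measure estimation error by the Euclidean norm at the design points. Among any $N$ linear smoothers, with no condition on their matrices, the selected one comes within order $\sigma\sqrt{\log N}$ of the smallest realized error with high probability. A convex combination attains the smallest squared error up to order $\sigma^2\log N$. If the errors have only $p\ge4$ moments, the cost of selection is of order $\sigma N^{1/(p-2)}$. None of these orders can be improved in general. The selection result extends to estimated variances and to piecewise rational families with continuous parameters. In particular, for sub-Gaussian errors and the Epanechnikov kernel, two bandwidths and $k$ unrestricted sharpening parameters can be tuned at a cost of order $\sigma\sqrt{(k+1)\log n}$, for every design of size $n$ in every dimension.

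## 1. Introduction

Data sharpening lowers the bias of a simple smoother by perturbing the data before the smoother is applied. For kernel regression, Choi et al. (2000) proposed moving the design points, the responses, or both. Repeating the adjustment of the responses gives $L_2$ boosting (Di Marzio and Taylor, 2008; Park et al., 2009). Yao and Lee (2009) made the amount of sharpening a parameter and chose it, together with the bandwidths, by the unbiased risk criterion of Mallows (1973) and Stein (1981). They proved that the loss of the selected estimator is asymptotically equivalent to the smallest loss on a grid of parameter values.

Their theorem, like that of Li (1987) on which it is modeled, assumes that the largest singular values of the smoother matrices stay bounded. This assumption makes the loss of each candidate concentrate around its risk. Sharpening can destroy it. Moving the design points can make a single response determine half of the fitted values, and repeated sharpening can produce exponentially large eigenvalues (Cornillon et al., 2008). The loss need not concentrate in such cases. It is then unclear whether any rule can find the candidate that happens to be best for the observed data.

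In this article we show that one rule does so for arbitrary matrices. We remove $r$ degrees of freedom from each smoother matrix, mainly in the directions of its largest singular values, before taking its trace. Call the result $\mathrm{df}_r(M)$. For independent sub-Gaussian errors $\varepsilon$ of variance $\sigma^2$, every matrix $M$ and every vector $b$, we prove that

$$
\big|\langle\varepsilon,M\varepsilon+b\rangle-\sigma^2\mathrm{df}_r(M)\big|\le 2\sigma\sqrt r\,\|M\varepsilon+b\|
\tag{1}
$$

outside an event whose probability is exponentially small in $r$. The right-hand side involves the realized error, and no norm of $M$. Thus an arbitrary linear estimator can be assessed, up to constants, as accurately as a vector that does not depend on the data. From (1) we obtain oracle inequalities with leading constant one for selection and for aggregation. We also prove a version that is uniform over piecewise rational families, even when their matrices are unbounded.

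The closest earlier result is that of Bellec (2018), which builds on work of Dalalyan and Salmon (2012) and Dai et al. (2012). For normal errors, he aggregates $N$ affine estimators with remainder $30\phi^2\sigma^2(x+2\log N)$ and confidence $1-e^{-x}$. Here $\phi$ is the larger of one and half the maximal operator norm of a difference of two of the matrices. A bound on $\phi$ is his only assumption on the matrices, and our Theorem 3 removes it. Norm bounds also enter the results of Kneip (1994), Arlot and Bach (2011), Cauchois et al. (2021) and Peng (2026). Baraud et al. (2014) allow almost arbitrary smoothers under normal errors with unknown variance, but their risk bound has a leading constant larger than one.

The norm bound is often justified by the theorem of Cohen (1966) that a smoother of norm greater than one is dominated in risk by another linear estimator. That estimator need not belong to the family being tuned, however, and domination in risk does not control the smallest realized loss.

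Section 2 describes the estimators and Section 3 the selection rules. Section 4 states the results, Section 5 examines two difficult designs, and Section 6 concludes. Proofs are in Appendix A.

## 2. Sharpened and other linear estimators

We observe $Y_i=g(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $n\ge2$, and condition on the design throughout. We write $Y$, $g$ and $\varepsilon$ for the corresponding vectors in $\mathbb R^n$. The vector $g$ is arbitrary. The errors are independent with mean zero and variance $\sigma^2$, and satisfy one of the following conditions.

- (E1) $E\exp\{\varepsilon_i^2/(\kappa\sigma)^2\}\le2$ for all $i$.
- (E2) $E|\varepsilon_i|^p\le(\kappa\sigma)^p$ for all $i$, where $p\ge4$.

The letters $c$ and $C$ denote positive constants that depend at most on $\kappa$ and $p$. For a matrix, $\|\cdot\|$ is the largest singular value and $\|\cdot\|_F$ is the Frobenius norm.

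The candidates are affine estimators $\hat g_\theta=M_\theta Y+c_\theta$, $\theta\in\Theta$, where $M_\theta$ and $c_\theta$ do not depend on $Y$. Their errors, losses and risks are

$$
V_\theta=\hat g_\theta-g,\qquad L(\theta)=n^{-1}\|V_\theta\|^2,\qquad R(\theta)=EL(\theta).
$$

*Sharpened smoothers.* Let the $X_i$ lie in a Euclidean space of any dimension, and let $K(u)=(1-u^2)_+$ be the Epanechnikov kernel. The Nadaraya–Watson matrix $W(h)$ has entries proportional to $K(\|X_j-X_i\|/h)$, with each row summing to one. The sharpened design points are $\widehat X_i=\sum_jW_{ij}(h_x)X_j$. Let $\widetilde W$ have entries proportional to $K(\|\widehat X_j-X_i\|/h_y)$, again normalized by rows. With $W=W(h_y)$ and $0\le k\le n$, put $c_\theta=0$ and

$$
M_\theta=\widetilde W\Big\{I+\sum_{l=1}^k\alpha_l(I-W)^l\Big\},\qquad
\theta=(h_x,h_y,\alpha_1,\dots,\alpha_k)\in(0,\infty)^2\times\mathbb R^k .
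\tag{2}
$$

For small $h_x$ we have $\widetilde W=W$. Hence the case $k=1$, $0\le\alpha_1\le1$, contains all three estimators of Yao and Lee (2009). Taking $\widetilde W=W$ and all $\alpha_l=1$ gives iterated sharpening, $M_\theta=I-(I-W)^{k+1}$. We also allow $W$ and $\widetilde W$ in (2) to be the corresponding local linear smoother matrices. In every case $\Theta$ may be any set of parameter values at which the estimator is defined.

*Complexity of a family.* A family has *size* $(N,d,\Delta)$, with $\Delta\ge1$, if $\Theta$ is a union of $N$ pieces of the following kind. Each piece is parameterized by a subset of $\mathbb R^d$, on which every entry of $M_\theta$ and $c_\theta$ is a ratio of polynomials of degree at most $\Delta$ with nonvanishing denominator. A finite family has $d=0$. The *complexity* is

$$
H=\log(3N)+C_0\,d\log(2n\Delta),
$$

where $C_0$ is an absolute constant fixed in the proof of Theorem 1. Nothing is assumed about the magnitude of the parameters or of the matrices.

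## 3. Automatic parameter selection

Up to terms and factors that do not depend on $\theta$, the unbiased risk estimator is

$$
U(\theta)=\|Y-\hat g_\theta\|^2+2\sigma^2\operatorname{tr}M_\theta .
\tag{3}
$$

We change only the trace. For an $n\times n$ matrix $M$ and $\tau>0$, put

$$
G_\tau=MM^T(\tau^2I+MM^T)^{-1}.
$$

As $\tau$ increases, $\operatorname{tr}G_\tau$ decreases continuously from $\operatorname{rank}M$ to zero. Let $r\ge1$. If $\operatorname{rank}M>r$, choose $\tau$ so that $\operatorname{tr}G_\tau=r$, and define the *trimmed degrees of freedom*

$$
\mathrm{df}_r(M)=\operatorname{tr}\{(I-G_\tau)M\}=\sum_i\frac{\tau^2}{\tau^2+s_i^2}\,s_i\langle u_i,v_i\rangle ,
\tag{4}
$$

where $M=\sum_is_iu_iv_i^T$ is a singular value decomposition. If $\operatorname{rank}M\le r$, set $\mathrm{df}_r(M)=0$.

An orthogonal projection of rank $\nu$ has $\mathrm{df}_r=(\nu-r)_+$. In general $\mathrm{df}_r(-M)=-\mathrm{df}_r(M)$ and $|\operatorname{tr}M-\mathrm{df}_r(M)|\le r\|M\|$. For matrices of bounded norm, trimming therefore changes (3) by only $O(\sigma^2r)$.

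*Selection.* Let $\hat\sigma^2$ be any estimate of $\sigma^2$, and let $\zeta\ge0$ be a numerical tolerance. We choose any $\hat\theta$ such that

$$
T_r(\hat\theta)\le\inf_\theta T_r(\theta)+\zeta^2,\qquad
T_r(\theta)=\|Y-\hat g_\theta\|^2+2\hat\sigma^2\,\mathrm{df}_r(M_\theta).
\tag{5}
$$

*Aggregation.* For a finite family $\hat g_1,\dots,\hat g_N$ and known $\sigma$, we can also average the candidates, and then no value of $r$ has to be chosen. The differences $D_{jl}=\hat g_j-\hat g_l$ are observed. For $r=1,2,4,\dots$, let $J_r^{jl}$ be the closed interval with center $\sigma^2\mathrm{df}_r(M_j-M_l)$ and radius $2\sigma\sqrt r\|D_{jl}\|$.

Take the least such $r$ for which $J_r^{jl}\cap J_{2r}^{jl}\cap J_{4r}^{jl}\cap\cdots$ is nonempty, and let $z_{jl}$ be the midpoint of this intersection. Such an $r$ exists because the intervals are centered at zero for $r\ge n$. Note that $z_{lj}=-z_{jl}$. Put

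$$
\Gamma_{jl}=\|Y-\hat g_j\|^2-\|Y-\hat g_l\|^2+2z_{jl}+\tfrac12\|D_{jl}\|^2 .
$$

Let $\hat w$ minimize, over probability vectors $w$, the function

$$
F(w)=\max_l\sum_jw_j\Gamma_{jl}-w^T\Gamma w,
\tag{6}
$$

and set $\bar g=\sum_j\hat w_j\hat g_j$. The proof of Theorem 3 shows that $F$ is convex.

The quadratic term in $\Gamma$ is borrowed from $Q$-aggregation (Dai et al., 2012; Bellec, 2018). Intersecting confidence intervals is a form of the method of Lepski (1990), used in this way by Devroye et al. (2016).

## 4. Theoretical properties

Define

$$
\delta(r)=4e^{-cr}\ \text{ under (E1)},\qquad \delta(r)=Cr^{1-p/2}\ \text{ under (E2)},
$$

with the constants of Lemma 1 in Appendix A. Our basic result is the following.

**Theorem 1.** *Assume (E1) or (E2), and let $r\ge1$.*

*(a) For every $n\times n$ matrix $M$ and every $b\in\mathbb R^n$, inequality (1) holds with probability at least $1-3\delta(r)$.*

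*(b) For every family of complexity $H$ and every $g$, outside an event of probability at most $e^H\delta(r)$,*

$$
\big|\langle\varepsilon,V_\theta\rangle-\sigma^2\mathrm{df}_r(M_\theta)\big|\le2\sigma\sqrt r\,\|V_\theta\|\qquad\text{for all }\theta\in\Theta .
$$

The error distribution affects only the probability, and not the constant 2. This is why the aggregate of Section 3 does not require knowledge of $\kappa$.

**Theorem 2.** *Assume (E1) or (E2). For every family of complexity $H$, every $g$ and every $r\ge1$, the choice (5) satisfies*

$$
\|\hat g_{\hat\theta}-g\|\le\inf_{\theta\in\Theta}\|\hat g_\theta-g\|+4\sigma\sqrt r+2\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\big(\|\varepsilon\|+2\sigma\sqrt r\big)+\zeta
\tag{7}
$$

*outside an event of probability at most $e^H\delta(r)$. The estimate $\hat\sigma^2$ may depend on the data in any way.*

Suppose that $\sigma$ is known and $\zeta=0$, and let $0<\gamma<1$. Under (E1), taking $r=C\{H+\log(1/\gamma)\}$ gives a cost of order $\sigma\{H+\log(1/\gamma)\}^{1/2}$ with probability at least $1-\gamma$. Under (E2), for $N$ candidates, taking $r=C(N/\gamma)^{2/(p-2)}$ gives a cost of order $\sigma(N/\gamma)^{1/(p-2)}$.

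**Corollary 1.** *Let $n\to\infty$ with $\sigma$, $\kappa$ and $p$ fixed, while the family, $g$ and $r$ may vary. Suppose that $e^H\delta(r)\to0$, $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$, $\zeta^2=O(r)$, and $n\inf_\theta L(\theta)/r\to\infty$ in probability. Then*

$$
L(\hat\theta)\big/\inf_{\theta\in\Theta}L(\theta)\xrightarrow{P}1 .
\tag{8}
$$

For comparison, Yao and Lee (2009) prove (8) for the criterion (3) on a finite grid under three assumptions:

- (A1) $\sup_\theta\|M_\theta\|$ is bounded;
- (A2) $\sum_\theta\{nR(\theta)\}^{-m}\to0$;
- (A3) $E\varepsilon_i^{4m}<\infty$.

To estimate $\sigma^2$ they add a condition on the traces. Corollary 1 has no counterpart of (A1) or of the trace condition. In place of (A2) it asks that the best loss exceed the cost of selection. It does not contain their theorem in every case, since (A2) permits a smaller best risk when most candidates are much worse than the best one.

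**Corollary 2.** *The family (2), in its Nadaraya–Watson or local linear form, has $H\le C(k+1)\log n$ for every design in every dimension. Hence, under (E1), with $\hat\sigma=\sigma$, $\zeta\le\sigma$ and $r=C(k+1)\log n$ for a sufficiently large $C$,*

$$
\sqrt{L(\hat\theta)}\le\inf_{\theta\in\Theta}\sqrt{L(\theta)}+5\sigma\sqrt{r/n}
$$

*with probability at least $1-1/n$. Moreover, (8) holds whenever $n\inf_\theta L(\theta)/\{(k+1)\log n\}\to\infty$ in probability, and it continues to hold with a $\sqrt n$-consistent $\hat\sigma^2$.*

The infimum may range over all bandwidths and all real sharpening parameters at which (2) is defined. If $\kappa$ is unknown, one may take $r=(k+1)\log^2n$ and strengthen the condition on the best loss accordingly.

Averaging gives a bound for the loss itself, with a remainder that does not grow with the best loss.

**Theorem 3.** *Assume (E1), with $\sigma$ known. For any $N\ge2$ affine estimators, every $g$ and every $x>0$, with probability at least $1-e^{-x}$,*

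$$
\|\bar g-g\|^2\le\min_j\|\hat g_j-g\|^2+C\sigma^2(\log N+x).
$$

*Consequently $E\|\bar g-g\|^2\le E\min_j\|\hat g_j-g\|^2+C\sigma^2\log N$. The constant depends only on $\kappa$.*

For normal errors the order $\sigma^2\log N$ cannot be improved (Bellec, 2018, Proposition 2.1). Neither can the order $\sigma\sqrt{\log N}$ in Theorem 2, as follows from Fano's lemma applied to $N$ fixed vectors, one of which equals $g$. The order obtained under (E2) is also optimal.

**Theorem 4.** *Let $p\ge4$ and let $N$ be sufficiently large. There exist $n$, i.i.d. errors satisfying (E2) with $\sigma=1$ and $\kappa=2$, and $N$ orthogonal projections $M_j$ with the following property. For every estimator $\tilde g$ there is a $g$ for which*

$$
P\Big\{\|\tilde g-g\|\ge\min_j\|M_jY-g\|+cN^{1/(p-2)}\Big\}\ge\frac1{11}.
$$

Selection among $N$ fixed vectors costs only $O(\sigma N^{1/p})$ under (E2), by Rosenthal's inequality and a union bound. Under heavy tails, therefore, the dependence of the candidates on the data raises the cost. Under (E1) it does not.

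## 5. Performance on two difficult designs

Both examples concern the real line and the kernel of Section 2, and both are exact calculations.

### 5.1. Sharpening the design points

Place one design point at $-0.1$, $m$ points at $0$, $m$ points at $1$ and one point at $1.1$. Take $h_x=1.1$, $h_y=1/8$ and $k=0$. As $m\to\infty$, the four locations are moved to $0$, $21/142$, $121/142$ and $1$.

Since $0.1<1/8<21/142$, for large $m$ the fitted value is $Y_1$ at the first $m+1$ points and $Y_n$ at the others. Thus $\|M_\theta\|=\sqrt{n/2}$, and (A1) fails at fixed bandwidths. For constant $g$ the loss is $(\varepsilon_1^2+\varepsilon_n^2)/2$, which in general does not concentrate around the risk. Corollary 2 nevertheless applies to this design.

### 5.2. Sharpening the responses repeatedly

The first example shows that (A1) can fail. The next shows that the unbiased criterion itself can fail, so that some change to it is necessary.

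**Proposition 1.** *Let $g=0$, let the errors be standard normal, and let $3\mid n$. There are designs, sets of $n/3$ bandwidths and integers $k_n=O(\log n)$ such that the smoothers $I-\{I-W(h)\}^{k+1}$, $k\in\{0,k_n\}$, have the following properties.*

*(a) Assumptions (A2) and (A3) hold with $m=2$.*

*(b) The minimizer $\check\theta$ of (3) satisfies $L(\check\theta)/\min_\theta L(\theta)\to\infty$ in probability.*

*(c) The minimizer $\hat\theta$ of $T_r$, with $r=\log^2n$ and $\hat\sigma=1$, satisfies (8).*

In this example a single large negative eigenvalue makes the trace very negative. For some bandwidth the noise happens to be small in the corresponding direction, so the residual sum of squares does not offset the trace. Trimming suppresses the contribution of that direction.

## 6. Conclusion

With the trace trimmed, bounded singular values are no longer needed for selecting or averaging linear smoothers, and the cost for finite families has the optimal order. For sub-Gaussian errors, the sharpened estimators (2) can be tuned over their entire parameter range on every design.

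The results concern loss at the design points. Continuous parameters must enter in a piecewise rational way, so the bandwidths of a Gaussian kernel have to be placed on a grid. We have not optimized the constants or studied the choice of $r$ numerically.

## Appendix A. Proofs

By rescaling we take $\sigma=1$. Call a polynomial

$$
q(\varepsilon)=\varepsilon^TA\varepsilon-\operatorname{tr}A+a^T\varepsilon
$$

*$r$-standard* if $\|A\|\le1$, $\|A\|_F^2\le r$ and $\|a\|^2\le r$.

**Lemma 1.** *For suitable constants in the definition of $\delta$, every $r$-standard $q$ with $r\ge1$ satisfies $P(|q|>r/4)\le\delta(r)$.*

**Proof.** Under (E1), the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$
P(|\varepsilon^TA\varepsilon-\operatorname{tr}A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.
$$

Also $P(|a^T\varepsilon|>t)\le2\exp(-ct^2/\|a\|^2)$. Take $t=r/8$ in both bounds.

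Under (E2), write

$$
q=\sum_j\varepsilon_j\Big\{a_j+\sum_{i<j}(A_{ij}+A_{ji})\varepsilon_i\Big\}+\sum_iA_{ii}(\varepsilon_i^2-1).
$$

By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum_j\xi_j\|_{L^p}^2\le C\sum_j\|\xi_j\|_{L^p}^2$. Applying this to the outer and the inner sum shows that the first term has $L^p$ norm at most $C\sqrt r$. It therefore exceeds $r/8$ in absolute value with probability at most $Cr^{-p/2}$.

For the second term we use the Fuk–Nagaev inequality (Nagaev, 1979). For independent centered $\xi_i$ and $s\ge2$, it states that

$$
P\Big(\Big|\sum_i\xi_i\Big|>t\Big)\le C_st^{-s}\sum_iE|\xi_i|^s+2\exp\Big(-c_st^2\Big/\sum_iE\xi_i^2\Big).
$$

Take $s=p/2$ and $t=r/8$. Since $\sum_i|A_{ii}|^s\le\sum_iA_{ii}^2\le r$, the bound is at most $Cr^{1-p/2}+2e^{-cr}\le C'r^{1-p/2}$. □

The next lemma reduces (1), for an arbitrary matrix, to three standard polynomials. Fix $M$, $b$ and $r$, and let $\tau>0$ be such that $\rho=\operatorname{tr}G_\tau\le r$. Write $G=G_\tau$ and

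$$
V=M\varepsilon+b,\qquad S=(\tau^2I+MM^T)^{-1},\qquad \beta=b^TSb,\qquad \lambda=\{r/(r+\beta)\}^{1/2}.
$$

Define

$$
q_1=\varepsilon^TG\varepsilon-\rho,\qquad
q_2=\lambda^2(V^TSV-\rho-\beta),\qquad
q_3=\lambda\tau\{\varepsilon^TSV-\operatorname{tr}(SM)\}.
$$

**Lemma 2.** *The polynomials $q_1,q_2,q_3$ are $r$-standard. If $|q_i|\le r/2$ for $i=1,2,3$, then*

$$
\big|\langle\varepsilon,V\rangle-\operatorname{tr}\{(I-G)M\}\big|\le2\sqrt r\,\|V\|+\tau\sqrt{r(r-\rho)} .
\tag{9}
$$

**Proof.** The coefficient pairs $(A,a)$ of the three polynomials are

$$
(G,\,0),\qquad(\lambda^2M^TSM,\ 2\lambda^2M^TSb),\qquad(\lambda\tau SM,\ \lambda\tau Sb).
\tag{10}
$$

Put $\gamma_i=s_i^2/(\tau^2+s_i^2)\in[0,1]$, so that $\sum_i\gamma_i=\rho$. The matrices $G$ and $M^TSM$ have singular values $\gamma_i$, and $\tau SM$ has singular values $\{\gamma_i(1-\gamma_i)\}^{1/2}$. Since $\lambda\le1$, all three matrices in (10) have $\|A\|\le1$ and $\|A\|_F^2\le\rho\le r$.

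In the positive semidefinite order, $SMM^TS\preceq S$ and $\tau^2S^2\preceq S$. Hence

$$
\|2\lambda^2M^TSb\|^2\le\frac{4r^2\beta}{(r+\beta)^2}\le r,\qquad
\|\lambda\tau Sb\|^2\le\frac{r\beta}{r+\beta}\le r .
$$

This proves the first assertion.

Now suppose that all $|q_i|\le r/2$. The bound on $q_1$ gives $\|G\varepsilon\|^2\le\varepsilon^TG\varepsilon\le3r/2$. The bound on $q_2$ gives

$$
V^TSV\ge\rho+\beta-\tfrac12(r+\beta)=\tfrac12(r+\beta)-(r-\rho).
$$

Because $\tau^2S\preceq I$, it follows that

$$
\tau^2(r+\beta)\le2\|V\|^2+2\tau^2(r-\rho).
\tag{11}
$$

Finally, $I-G=\tau^2S$, so that

$$
\langle\varepsilon,V\rangle-\operatorname{tr}\{(I-G)M\}=\langle G\varepsilon,V\rangle+\tau q_3/\lambda .
$$

The first term is at most $\sqrt{3r/2}\,\|V\|$ in absolute value. The second is at most $\frac12\sqrt r\,\tau\sqrt{r+\beta}$, which by (11) is at most $\sqrt{r/2}\,\|V\|+\tau\sqrt{r(r-\rho)/2}$. Since $\sqrt{3/2}+\sqrt{1/2}<2$, (9) follows. □

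**Proof of Theorem 1.** (a) If $\operatorname{rank}M>r$, take the $\tau$ for which $\rho=r$. Then (9) is (1), and Lemma 1 gives the probability.

If $\operatorname{rank}M\le r$, every $\tau>0$ has $\rho\le r$. Take a sequence $\tau\to0$. For each of its terms, (9) holds with probability at least $1-3\delta(r)$. By Fatou's lemma, it holds for infinitely many terms with at least the same probability. The sum in (4) tends to $0=\mathrm{df}_r(M)$ as $\tau\to0$, and (1) follows.

(b) We have $V_\theta=M_\theta\varepsilon+b_\theta$ with $b_\theta=(M_\theta-I)g+c_\theta$. For $d=0$, apply (a) and a union bound. Suppose then that $d\ge1$.

If $r>n$, then $\mathrm{df}_r(M_\theta)=0$ and $\|\varepsilon\|^2-n$ is $r$-standard. Thus $\|\varepsilon\|\le2\sqrt r$ outside an event of probability $\delta(r)$, and the Cauchy–Schwarz inequality gives the claim. We may therefore assume $r\le n$. Since $\|\varepsilon\|^2-n$ is $n$-standard, we have $\|\varepsilon\|^2\le2n$ outside an event of probability $\delta(n)\le\delta(r)$.

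The matrices $M_\theta$ may be unbounded, but the coefficients (10) are bounded, and it is these that we discretize. We use the following bound (Warren, 1968; Pollack and Roy, 1993):

$$
\begin{gathered}
\text{$s$ real polynomials of degree at most $\Delta'$ in $\ell$ variables}\\
\text{realize at most $(C_1s\Delta')^\ell$ sign patterns in $\{-,0,+\}^s$,}
\end{gathered}
\tag{12}
$$

where $C_1$ is absolute. Counting by sign patterns is familiar in learning theory (Goldberg and Jerrum, 1995).

Fix one piece of $\Theta$, and let $Q(\theta)$ be the product of the denominators of all entries of $M_\theta$ and $c_\theta$. Then $\bar M=QM_\theta$ and $\bar b=Qb_\theta$ have polynomial entries of degree at most $2n^2\Delta$. Moreover,

$$
S=Q^2\,\operatorname{adj}(B)/\det B,\qquad B=\tau^2Q^2I+\bar M\bar M^T,
$$

and $\det B>0$. Regard $\lambda$ as a free variable. Then every entry of the matrices and vectors in (10) has the form $P/\det B$, where $P$ and $\det B$ are polynomials of degree $O(n^3\Delta)$ in the $d+2$ variables $(\theta,\tau,\lambda)$.

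Call $(\theta,\tau,\lambda)$ *admissible* if $\theta$ is in the piece, $\tau>0$, $\operatorname{tr}G_\tau\le r$, and $\lambda$ has the value prescribed before Lemma 2. At admissible points all entries in (10) lie in $[-\sqrt n,\sqrt n]$.

Put $\eta=1/(20n^2)$. Consider the polynomials $P-j\eta\det B$, for all entries in (10) and all integers $j$ with $|j|\eta\le\sqrt n+\eta$. There are $O(n^5)$ of them. By (12), their signs divide the admissible points into at most $(C_2n^8\Delta)^{d+2}$ classes, with $C_2$ absolute. Within a class, each entry varies by at most $\eta$. When $\|\varepsilon\|^2\le2n$, each $q_i$ therefore varies within a class by at most

$$
\eta\big(\|\varepsilon\|_1^2+n+\|\varepsilon\|_1\big)\le5\eta n^2\le r/4 .
$$

Choose one admissible representative from every class in every piece, and apply Lemma 1 to its three polynomials. Outside an event of probability at most

$$
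\{3N(C_2n^8\Delta)^{d+2}+1\}\,\delta(r),
$$

we obtain $|q_i|\le r/2$ at all admissible points. For a suitable absolute $C_0$ this probability is at most $e^H\delta(r)$.

Thus (9) holds for every $\theta$ and every $\tau$ with $\operatorname{tr}G_\tau\le r$. For each $\theta$, either take the $\tau$ with $\rho=r$ or let $\tau\to0$, as in (a). □

**Proof of Theorem 2 and Corollary 1.** Work on the event of Theorem 1(b). There $|\mathrm{df}_r(M_\theta)|\le(\|\varepsilon\|+2\sqrt r)\|V_\theta\|$ for all $\theta$. Also

$$
T_r(\theta)=\|\varepsilon\|^2+\|V_\theta\|^2-2\{\langle\varepsilon,V_\theta\rangle-\mathrm{df}_r(M_\theta)\}+2(\hat\sigma^2-1)\mathrm{df}_r(M_\theta).
$$

With $\omega=2\sqrt r+|\hat\sigma^2-1|(\|\varepsilon\|+2\sqrt r)$, this gives

$$
(\|V_\theta\|-\omega)^2\le T_r(\theta)-\|\varepsilon\|^2+\omega^2\le(\|V_\theta\|+\omega)^2 .
$$

In particular $T_r$ is bounded below, so $\hat\theta$ exists whenever $\zeta>0$. By (5), $(\|V_{\hat\theta}\|-\omega)^2\le(\|V_\theta\|+\omega)^2+\zeta^2$ for every $\theta$. Hence $\|V_{\hat\theta}\|\le\|V_\theta\|+2\omega+\zeta$, which is (7).

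Under the conditions of Corollary 1 we have $\|\varepsilon\|=O_P(\sqrt n)$, so $2\omega+\zeta=O_P(\sqrt r)$. Dividing (7) by $\inf_\theta\|V_\theta\|$ gives (8). □

**Proof of Corollary 2.** Use the parameters $u=h_x^{-2}$, $v=h_y^{-2}$ and $\alpha_1,\dots,\alpha_k$, so that $d=k+2$. The range of $u$ splits into at most $n^2$ intervals on which the set of pairs with $u\|X_i-X_j\|^2<1$ is fixed. On each interval $\widehat X_j=P_j(u)/p_j(u)$, where $P_j$ and $p_j$ are affine and $p_j\ge1$.

Which kernel weights in $W$ and $\widetilde W$ are nonzero is determined by the signs of the $2n^2$ polynomials

$$
1-v\|X_i-X_j\|^2,\qquad p_j^2-v\|P_j-p_jX_i\|^2 .
$$

These have degree at most three in $(u,v)$. By (12), we obtain $N=O(n^6)$ pieces.

On each piece, all kernel weights and all coordinates of the $\widehat X_j$ are rational functions of degree $O(n)$ with common denominator $\prod_jp_j^2$. In the Nadaraya–Watson case, each of $W$ and $\widetilde W$ can therefore be written over one denominator with degree $O(n^2)$. In the local linear case, each row is found by inverting a matrix whose order is at most $n$, since otherwise that matrix would be singular. Cramer's rule then gives degree $O(n^3)$.

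As $k\le n$, the entries of (2) have degree $\Delta=O(n^4)$. All implied constants are absolute, so $H\le C(k+1)\log n$. The remaining assertions follow from Theorem 2 and Corollary 1. □

**Proof of Theorem 3.** The first three terms of $\Gamma_{jl}$ are antisymmetric in $(j,l)$. Writing $\hat g_w=\sum_jw_j\hat g_j$, we therefore have

$$
w^T\Gamma w=\tfrac12\sum_{j,l}w_jw_l\|D_{jl}\|^2=\sum_jw_j\|V_j\|^2-\|\hat g_w-g\|^2 .
\tag{13}
$$

The last expression is concave in $w$, so $F$ is convex.

Consider the symmetric two-person game in which playing $l$ against $j$ pays $\Gamma_{jl}$. It has a symmetric equilibrium (Nash, 1951), that is, a probability vector $w$ with $\sum_jw_j\Gamma_{jl}\le w^T\Gamma w$ for all $l$. Hence $F(\hat w)\le0$.

Let $r$ be a power of two. We have $D_{jl}=(M_j-M_l)\varepsilon+b_j-b_l$, so Theorem 1(a) applies to each pair. Outside an event of probability at most

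$$
3N^2\sum_{i\ge0}\delta(2^ir)\le CN^2e^{-cr},
$$

the number $\langle\varepsilon,D_{jl}\rangle$ lies in all of $J_r^{jl},J_{2r}^{jl},\dots$, for every pair $(j,l)$. These intervals then have a common point. The intersection defining $z_{jl}$ thus starts at an index no larger than $r$, and so $z_{jl}\in J_r^{jl}$. It follows that $|\langle\varepsilon,D_{jl}\rangle-z_{jl}|\le4\sqrt r\|D_{jl}\|$, and

$$
\|V_j\|^2-\|V_l\|^2=\Gamma_{jl}-\tfrac12\|D_{jl}\|^2+2\{\langle\varepsilon,D_{jl}\rangle-z_{jl}\}\le\Gamma_{jl}+32r .
$$

Multiply by $\hat w_j$, sum over $j$, and use (13). For every $l$,

$$
\|\bar g-g\|^2\le\|V_l\|^2+F(\hat w)+32r\le\|V_l\|^2+32r .
$$

Taking $r$ to be the least power of two above a large multiple of $\log N+x$ proves the first assertion. The estimator does not depend on $x$, so integrating the tail bound proves the second. □

**Proof of Theorem 4.** We make a spike in $g$ indistinguishable from an outlier in the errors. Put

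$$
\nu=\lfloor(N-1)^{2/(p-2)}/256\rfloor,\qquad n=(N-1)\nu,\qquad t=n^{1/p}.
$$

For large $N$ we have $\sqrt\nu\ge cN^{1/(p-2)}$. Since $(p-2)/p\ge1/2$, we also have $\sqrt\nu\le t/4$. Split the coordinates into $N-1$ blocks of size $\nu$. The candidates are the zero matrix and the coordinate projections onto the blocks.

Let $\varepsilon_i=s\xi_i+t\omega_i$, with all variables independent. Here the $\xi_i$ are random signs, $\omega_i$ equals each of $\pm1$ with probability $1/(2n)$ and is zero otherwise, and $s^2=1-t^2/n$. Then $\varepsilon_i$ has variance one and $L^p$ norm at most two. Let $e_i$ denote the $i$th coordinate vector, and consider two situations.

1. Let $g=0$. With probability at least $1/(2e)$, exactly one $\omega_i$ is nonzero and it equals one. Call its index $I$. The best candidate has error zero.
2. Let $g=te_I$, with $I$ uniform on $\{1,\dots,n\}$. With probability at least $1/4$, all $\omega_i$ vanish. The projection onto the block containing $I$ then has error at most $\sqrt\nu\le t/4$.

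Conditionally on the event described, both situations give $Y=s\xi+te_I$ with $I$ uniform and independent of $\xi$. Since $\|\tilde g\|+\|\tilde g-te_I\|\ge t$, one of these two norms is at least $t/2$ with conditional probability at least $1/2$.

In one of the two situations, therefore, the error of $\tilde g$ exceeds the best error by at least $t/4\ge\sqrt\nu$ with probability at least $1/(4e)>1/11$. In the second situation this holds on average over $I$, and hence for some value of $I$. □

**Proof of Proposition 1.** For $l=1,\dots,n/3$, place a cluster of three design points at $10l$ and $10l\pm n^{-l}$. Use the bandwidths $h_j=2n^{-j}$, $j=1,\dots,n/3$. The matrix $W(h_j)$ is block diagonal, with one block for each cluster.

For $l<j$ the block is the identity. For $l>j$ it is $J+O(n^{-2})$, where $J$ is the orthogonal projection onto constant vectors in $\mathbb R^3$. For $l=j$ it is

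$$
\begin{pmatrix}4/7&3/7&0\\3/10&2/5&3/10\\0&3/7&4/7\end{pmatrix},
$$

with eigenvalues $1$, $4/7$ and $-1/35$. Let $P_j$ be the spectral projector for the last eigenvalue, extended by zero outside cluster $j$. It has rank one and trace one.

Let $k_n$ be the least integer with $t=(36/35)^{k_n+1}\ge n^{7/4}$, and write $M_{j,k}$ for the candidates. The blocks of $M_{j,k}$ equal $I$ for $l<j$, and $J+O(n^{-2}\log n)$ for $l>j$. Consequently

$$
\|M_{j,0}\|\le C,\qquad M_{j,k_n}=-tP_j+E_j,\qquad\|E_j\|\le C .
$$

(a) Every block fixes constant vectors, so $nR(\theta)=\|M_\theta\|_F^2\ge n/3$. The sum in (A2) is thus $O(1/n)$ for $m=2$, and (A3) is clear.

(b) The variables $\|P_j\varepsilon\|$ are independent copies of a fixed positive multiple of $|N(0,1)|$. Their minimum $\mu$ is such that both $n\mu$ and $1/(n\mu)$ are $O_P(1)$. At the minimizing $j$,

$$
U(j,k_n)\le2t^2\mu^2+C\|\varepsilon\|^2-2t+Cn=-2t+O_P(n^{3/2}).
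$$

This is negative with probability tending to one, whereas $U(j,0)\ge0$ for all $j$. With probability tending to one, (3) therefore selects $k=k_n$, and then $\|V_{\check\theta}\|\ge t\mu-C\|\varepsilon\|$. This lower bound is of exact order $n^{3/4}$ in probability, while $\min_\theta\|V_\theta\|\le C\|\varepsilon\|=O_P(n^{1/2})$.

(c) Let $\varepsilon_{(l)}$ be the error vector of cluster $l$. Uniformly over the candidates,

$$
\|V_{j,k}\|\ge\Big(\sum_{l\ne j}\|J\varepsilon_{(l)}\|^2\Big)^{1/2}-o(1)\|\varepsilon\| .
$$

The variables $\|J\varepsilon_{(l)}\|^2$ are independent $\chi^2_1$ variables. Hence $n\min_\theta L(\theta)\ge cn$ with probability tending to one. Since $e^H=2n$ and $r=\log^2n$, Corollary 1 applies. □
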